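# Smoothing Parameters and Spurious Optima: How Often Is a Correctly Specified Marginal Likelihood Multimodal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local optima of the marginal likelihood used to select smoothing parameters. The data are a single Gaussian vector whose covariance matrix is an unknown nonnegative combination of $k$ known kernel matrices, and we assume that this model is correctly specified. Our bounds are expressed in terms of a stable rank $\rho$ of the model, which is large whenever the parameters are well determined. With one smoothing parameter ($k=2$), the negative profile log-likelihood is strictly quasiconvex on the whole half-line with probability at least $1-C\rho^{-1/2}$. The constant $C$ does not depend on the kernel, the design, or the sample size. For any fixed $k$, the probability of a second stationary point anywhere in the parameter cone is $O(\rho^{-1/4})$, up to a factor that is polylogarithmic in the sample size and a condition number. The exponent $1/2$ is optimal, and the exponent $1/4$ is optimal for $k\ge4$. For $k\ge3$, no bound that depends on $\rho$ alone tends to zero. We also discuss applications to smoothing spline regression and to regression with several kernels.

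## 1 Introduction

A standard way to choose the regularization parameter in spline smoothing, Gaussian process regression, and kernel-based system identification is to solve the problem

$$\text{minimize}\quad \psi(\lambda)\equiv n\log\big(y^T(K+\lambda I)^{-1}y\big)+\log\det(K+\lambda I) \tag{1}$$

over $\lambda>0$. Here $y\in\mathbf R^n$ holds the data and $K$ is a positive semidefinite kernel matrix. Up to constants, $\psi$ is the negative log-likelihood of the model $y\sim\mathcal N(0,\nu^2(K+\lambda I))$ after $\nu$ has been eliminated. With several kernels $K_1,\dots,K_k$, the corresponding problem is

$$\text{minimize}\quad \ell(\theta)\equiv\log\det M(\theta)+y^TM(\theta)^{-1}y,\qquad M(\theta)=\sum_{j=1}^k\theta_jK_j, \tag{2}$$

over the cone $\Theta=\{\theta\in\mathbf R^k_+ : M(\theta)\succ0\}$.

Andersen & Chen [1] showed how to evaluate $\psi$ in linear time for the spline kernel. They proposed to minimize it by Newton's method or golden section search, which in general find only a local minimum. They also exhibited a quasiconvex upper bound on an increasing function of $\psi$, and they left open whether this function is itself quasiconvex [1, §5.2].

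For arbitrary data the answer is no, as examples in the literature on mixed models show [6, 7, 22]. The question that matters in practice is how often local search can fail. There is only one observation of the vector $y$, the parameter set is unbounded, and the spectrum of $K$ may be irregular and span many orders of magnitude. The usual uniform laws of large numbers therefore do not apply.

We answer this question for data drawn from the model itself. The answer involves a number $\rho$, defined in section 3, which for smoothing splines with quasi-uniform knots grows at least like the effective degrees of freedom. We show that $\psi$ fails to be strictly quasiconvex with probability at most $C\rho^{-1/2}$, where $C$ is an absolute constant (theorem 1). For fixed $k$, we show that (2) has more than one stationary point with probability $O(\rho^{-1/4})$, up to logarithms of $n$ and of a condition number (theorem 2). Theorem 3 gives lower bounds with the same exponents for $k=2$ and for $k\ge4$.

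The condition $\rho\to\infty$ is the one that makes the score asymptotically normal. Thus, with one smoothing parameter, the hypothesis behind the classical local theory already implies global unimodality with probability tending to one. With more parameters this implication is false in general, but it holds if the condition number and $n$ are bounded by a power of $\rho$.

Section 2 reviews the model and earlier work. We state the main results in section 3 and prove the upper bounds in section 4. Section 5 contains applications, including a stretched exponential bound for smoothing splines with quasi-uniform knots. Section 6 gives a small example in which quasiconvexity fails, and section 7 concludes.

## 2 Background and related work

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The smallest positive eigenvalue of a positive semidefinite matrix $A\neq0$ is $\lambda^+_{\min}(A)$, and $\mathbf 1$ is the vector of ones. The mean of the entries of a vector $g$ is $\bar g$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $k$.

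### 2.2 Smoothing splines and variance components

Throughout the paper, $K_1,\dots,K_k$ are linearly independent positive semidefinite matrices of order $n$, and

$$y\sim\mathcal N(0,M_\star),\qquad M_\star=M(\theta^\star),\qquad\theta^\star\in\Theta. \tag{3}$$

The matrices need not commute, and some entries of $\theta^\star$ may be zero. Problem (1) is the case $k=2$, $K_1=K$, $K_2=I$, since the minimum of $\ell$ on the ray $\{\nu^2(1,\lambda):\nu>0\}$ equals $\psi(\lambda)$ plus a constant.

Consider a smoothing spline with $n+p$ knots and a penalty on the $p$th derivative. Let $\Sigma$ be the matrix generated by the spline kernel, and let the columns of $Q_2$ be an orthonormal basis for the vectors that are orthogonal, on the knots, to all polynomials of degree less than $p$. Take $K=Q_2^T\Sigma Q_2$, and let $y$ be $Q_2^T$ times the vector of observations. Then (3) is Wahba's stochastic model, and the generalized maximum likelihood (GML) criterion is an increasing function of $\psi$ [1, 21]. Our $\lambda$ is $n+p$ times the usual smoothing parameter. The same projection turns restricted maximum likelihood estimation of variance components into (2).

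### 2.3 Gaussian inequalities

Let $z\sim\mathcal N(0,I)$. For every symmetric matrix $B$ and every $x>0$,

$$|z^TBz-\mathbf{tr}\,B|\le2\sqrt x\,\|B\|_F+2x\|B\| \tag{4}$$

with probability at least $1-2e^{-x}$. This is the inequality of Laurent & Massart [10]. Their proof also covers indefinite $B$, because $\log\mathrm E\,e^{s(z_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$.

We also use the Gaussian concentration inequality [12]: a $\beta$-Lipschitz function of $z$ exceeds its mean by more than $x$ with probability at most $e^{-x^2/(2\beta^2)}$. Finally, we need the elementary bounds

$$\Pr(z_1^2\le\epsilon)\le\sqrt\epsilon,\qquad\Pr(z_1^2+z_2^2\le\epsilon)\le\epsilon/2. \tag{5}$$

### 2.4 Related work

Multiple local maxima in variance component models have been documented by Welham & Thompson [22], Gross et al. [6], and Henn & Hodges [7]. They motivated the branch and bound method of Lavine et al. [11]. Reiss & Ogden [18] compared the multiple optima of the restricted likelihood with those of generalized cross validation. Stephenson et al. [19] gave sufficient conditions, including a nearly flat spectrum, for quasiconvexity of the leave-one-out loss in ridge regression. Recent work that builds on [1] concerns fast evaluation of the likelihood and its derivatives [13, 17].

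Miller [16] and Jiang [8] proved that the likelihood equations have a consistent root. Jiang [9] proved consistency of the maximizer in balanced models, and over a sieve in general. Dicker & Erdogdu [4] obtained finite-sample bounds for the estimator with two components, and Demidenko & Massam [3] studied existence of the maximizer. These results do not rule out other stationary points.

The closest results on the shape of the objective use independent replicates. Zwiernik et al. [23] treated linear covariance models in which the number of replicates exceeds a multiple of the dimension. They showed that the log-likelihood is concave on a region that, with high probability, contains both the truth and the maximizer. Mei et al. [14] compared the stationary points of empirical and population risks on bounded parameter sets. We are not aware of an earlier bound on the probability of multimodality that holds for one observation, arbitrary kernels, and the whole parameter cone.

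Two ingredients of our analysis come from earlier work. Ekvall & Bottai [5] used the ratio of spectral to Frobenius norm to control the normal approximation of the score in mixed models. Our treatment of identity (9) below follows the idea of Mendelson [15] of bounding a nonnegative quadratic term by small-ball estimates and a centered linear term by concentration.

## 3 The marginal likelihood

This section contains the main results. We need two definitions.

**Definition 1.** A point $\theta\in\Theta$ is *stationary* if $\partial\ell/\partial\theta_j\ge0$ and $\theta_j\,\partial\ell/\partial\theta_j=0$ for all $j$. Equivalently, $\nabla\ell(\theta)^T(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$.

Every local minimizer is stationary, including those on the boundary of the cone.

**Definition 2.** Let $A_j$ be the matrix $M_\star^{-1/2}K_jM_\star^{-1/2}$, scaled so that $\|A_j\|=1$, and let $\mathcal V=\mathbf{span}\{A_1,\dots,A_k\}$. The *stable rank* and the *condition number* of the model are

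$$\rho=\min_{0\ne B\in\mathcal V}\frac{\|B\|_F^2}{\|B\|^2},\qquad\kappa=\max_{\emptyset\ne J\subseteq\{1,\dots,k\}}\ \frac1{\lambda^+_{\min}\big(\sum_{j\in J}A_j\big)}.$$

*Remark.* Since $I\in\mathcal V$, we have $1\le\rho\le n$. With $z=M_\star^{-1/2}y$, the score in the direction $B\in\mathcal V$ is proportional to $z^TBz-\mathbf{tr}\,B$. After standardization, such a form is asymptotically normal exactly when $\|B\|/\|B\|_F\to0$. If every $K_j$ is positive definite with condition number at most $\kappa_0$, then $\kappa\le\kappa_0^2$.

When all entries of $\theta^\star$ are positive, $\rho$ is easy to bound from below. Let $\mathcal I$ be the Fisher information matrix for $(\log\theta_1,\dots,\log\theta_k)$ at $\theta^\star$. The matrix $B=\sum_ju_j\theta_j^\star M_\star^{-1/2}K_jM_\star^{-1/2}$ satisfies $\|B\|_F^2=2u^T\mathcal Iu$ and $\|B\|\le\max_j|u_j|$, so

$$\rho\ge2\lambda_{\min}(\mathcal I). \tag{6}$$

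For problem (1), let $s_1\ge\dots\ge s_n$ be the eigenvalues of $K$. Put $\lambda^\star=\theta_2^\star/\theta_1^\star$ and $a_i=s_i/(s_i+\lambda^\star)$, and let $V=\sum_i(a_i-\bar a)^2$. Then

$$\rho\ge\frac45\,\frac{V}{(a_1-a_n)^2}\ge\frac45V. \tag{7}$$

Indeed, in an eigenbasis of $K$, every $B\in\mathcal V$ has the form $\mathbf{diag}(u_1(a-\bar a\mathbf 1)+u_2\mathbf 1)$. Hence $\|B\|_F^2=u_1^2V+u_2^2n$, and the Cauchy–Schwarz inequality gives $\|B\|^2\le((a_1-a_n)^2/V+1/n)\|B\|_F^2$. It remains to use $V\le n(a_1-a_n)^2/4$.

Our first result concerns one smoothing parameter.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K\succeq0$ be any matrix that is not a multiple of $I$, and let $y$ satisfy (3) with $K_1=K$ and $K_2=I$. With probability at least $1-C\rho^{-1/2}$, the derivative $\psi'$ has at most one zero in $(0,\infty)$, and any such zero is a strict local minimizer. On this event, $\psi$ is strictly quasiconvex on $(0,\infty)$.*

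The second result allows any fixed number of kernels.

**Theorem 2.** *Let $y$ satisfy (3), and let $L=\log(3n\kappa)$. With probability at least $1-CL^{k+1}\rho^{-1/4}$, where $C$ depends only on $k$, the function $\ell$ has exactly one stationary point in $\Theta$, and this point is its global minimizer.*

Theorem 2 has a smaller exponent than theorem 1, and its bound does not depend on $\rho$ alone. Both differences are necessary.

**Theorem 3.** *In each of the following cases there are constants $c,C>0$ such that, for every sufficiently large $m$, there is a model (3) with $cm\le\rho\le n\le Cm$ in which $\ell$ has two or more local minimizers with probability at least $\pi$:*

*(a) $k=2$, $K_2=I$, and $\pi=c\rho^{-1/2}$; with this probability, $\psi$ is also not quasiconvex;*

*(b) $k\ge4$, $\kappa\le C\sqrt m$, and $\pi=c\rho^{-1/4}$;*

*(c) $k\ge3$, all $K_j$ are diagonal, and $\pi=c$.*

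The proof of theorem 3 is in appendix B.

## 4 Stationary points

Let $z=M_\star^{-1/2}y\sim\mathcal N(0,I)$ and $S=M_\star^{-1/2}M(\theta)M_\star^{-1/2}$. This change of variables maps $\Theta$ linearly and bijectively onto the convex cone

$$\mathcal C=\Big\{S(t)=\sum_jt_jA_j \ :\ t\in\mathbf R^k_+,\ S(t)\succ0\Big\},$$

and it maps $\theta^\star$ to $I$. Up to a constant, $\ell$ becomes $f(S)=\log\det S+z^TS^{-1}z$. For $S\in\mathcal C$ we write

$$G=S^{-1},\qquad E=G-I,\qquad D=\|E\|_F,\qquad q=\|Ez\|^2.$$

The derivatives of $f$ in a direction $B$ are

$$f'(S)[B]=\mathbf{tr}(GB)-z^TGBGz,\qquad f''(S)[B,B]=2z^TGBGBGz-\mathbf{tr}(GBGB). \tag{8}$$

In particular, the derivative in the direction away from the truth is

$$R(S)\equiv f'(S)[S-I]=q+(z^TEz-\mathbf{tr}\,E). \tag{9}$$

Every stationary point satisfies $R(S)\le0$.

The first term in (9) has mean $D^2$. The second has mean zero and standard deviation $\sqrt2D$. A stationary point with large $D$ therefore requires $q$ to be far below its mean. We will show that this essentially forces $z$ to be almost orthogonal to one of a few fixed vectors.

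### 4.1 Local analysis

Let $\delta=1/(40k^2)$ and $\mathcal U=\{S\in\mathcal C:\|S-I\|\le\delta\}$. Let $B_1,\dots,B_k$ be a basis of $\mathcal V$ that is orthonormal in the trace inner product, and put

$$X=\Big(\sum_l(z^TB_lz-\mathbf{tr}\,B_l)^2\Big)^{1/2}.$$

Note that $\mathrm E\,X^2=2k$.

**Lemma 1.** *There is a constant $c_0>0$, depending only on $k$, such that the following hold with probability at least $1-Ce^{-c\rho}$.*

*(i) $\big|\|z\|^2/n-1\big|\le\delta/4$.*

*(ii) $q\ge c_0\rho$ for every $S\in\mathcal C$ with $\|S-I\|\ge\delta/4$.*

*(iii) Exactly one stationary point $\hat S$ lies in $\mathcal U$. It is a strict local minimizer of $f$ on $\mathcal C$, and $\|\hat S-I\|_F\le20X$.*

*Proof.* We have $\|B_l\|\le\rho^{-1/2}$. The symmetric part of $B_lB_m$ has trace 1 if $l=m$ and trace 0 otherwise. Its Frobenius norm is at most $\rho^{-1/2}$, and its spectral norm is at most $\rho^{-1}$. Apply (4) with $x=c\rho$ to these matrices, to each $B_l$, and to $I$. If $c$ is small enough, then with probability at least $1-Ce^{-c\rho}$ we obtain (i) together with

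$$\|Bz\|\ge0.9\,\|B\|_F\quad\text{for all }B\in\mathcal V,\qquad X\le\delta\sqrt\rho/40. \tag{10}$$

Since $Ez=-G(S-I)z$ and $S-I\in\mathcal V$, it follows that

$$q\ge\frac{\|(S-I)z\|^2}{\|S\|^2}\ge0.81\,\rho\,\Big(\frac{\|S-I\|}{1+\|S-I\|}\Big)^2,$$

which proves (ii).

For (iii), choose an Auerbach basis $N_1,\dots,N_k$ of $\mathcal V$ for the spectral norm. This means that $\|N_j\|=1$ and that the coefficients of any $B\in\mathcal V$ are at most $\|B\|$ in absolute value. Define

$$Y=\sum_{m\ge1}\delta^m\sum_{j_1,\dots,j_m}\sum_l\|B_lN_{j_1}\cdots N_{j_m}z\|.$$

The Neumann series for $G$ shows that $\|BEz\|\le Y\|B\|_F$ for all $B\in\mathcal V$ and $S\in\mathcal U$. Since $k\sum_{m\ge1}(k\delta)^m\le1/20$, the mean of $Y$ is at most $1/20$, and its Lipschitz constant is at most $\rho^{-1/2}/20$. Hence $Y\le0.1$ with probability at least $1-e^{-\rho/2}$. On this event $\|BGz\|\ge0.8\|B\|_F$, and (8) gives

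$$f''(S)[B,B]\ge\Big(\frac{2\cdot0.64}{1+\delta}-\frac1{(1-\delta)^2}\Big)\|B\|_F^2\ge\frac{\|B\|_F^2}{10},\qquad S\in\mathcal U.$$

Thus $f$ is strictly convex on the compact convex set $\mathcal U$, and

$$f(I+B)-f(I)\ge\|B\|_F^2/20-X\|B\|_F,\qquad I+B\in\mathcal U.$$

The minimizer $\hat S$ of $f$ on $\mathcal U$ therefore satisfies $\|\hat S-I\|_F\le20X$. By (10), $\|\hat S-I\|\le20X/\sqrt\rho\le\delta/2$, so $\hat S$ is a strict local minimizer on $\mathcal C$. By convexity, any stationary point in $\mathcal U$ minimizes $f$ on $\mathcal U$, and hence equals $\hat S$. □

### 4.2 One smoothing parameter

We now work in an eigenbasis of $K$. Let $w_i=z_i^2$ and $\lambda^\star=\theta^\star_2/\theta^\star_1\in[0,\infty]$. For $\lambda>0$, define

$$g_i=\frac{\theta_1^\star s_i+\theta_2^\star}{s_i+\lambda}=\theta_1^\star+\frac{\theta_2^\star-\theta_1^\star\lambda}{s_i+\lambda},\qquad h=g/\bar g,\qquad e=h-\mathbf 1.$$

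The matrix $S_\lambda=\mathbf{diag}(h)^{-1}$ lies on the ray of $\mathcal C$ that corresponds to $\lambda$. At this point, $E=\mathbf{diag}(e)$, $D=\|e\|$, and $q=\sum_iw_ie_i^2$. Moreover, $\sum_ie_i=0$ and $e_i>-1$.

With $u_i=1/(s_i+\lambda)$, the equation $\psi'(\lambda)=0$ reads $\sum_iw_ig_i(u_i-\bar u)=0$. Since $g_i$ is an affine function of $u_i$, this implies $\sum_iw_ih_i(h_i-1)=0$. In other words,

$$\psi'(\lambda)=0\quad\Longrightarrow\quad q=(\mathbf 1-w)^Te. \tag{11}$$

We treat the two sides $\lambda>\lambda^\star$ and $\lambda<\lambda^\star$ separately. On each side, the order of the entries of $h$ does not depend on $\lambda$. We number them so that $h_1\ge\dots\ge h_n$, which reverses the order of the $s_i$ when $\lambda<\lambda^\star$.

The next lemma bounds the right-hand side of (11) uniformly in $\lambda$, with no dependence on $n$ or on the spectrum.

**Lemma 2.** *Fix one side of $\lambda^\star$, an integer $1\le r<n$, and $x_0\ge1$. With probability at least $1-Ce^{-x_0}$, every $\lambda$ on this side satisfies*

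$$(\mathbf 1-w)^Te\le re_1+C(\sqrt{xq}+xb),\qquad D\le re_1+C(\sqrt q+\sqrt x\,b),$$

*where $x=x_0+\log(2+D)$, $b=\max(1,e_{r+1})$, and $C$ is an absolute constant.*

The proof is given in appendix A.

*Proof of theorem 1.* We may assume that $\rho$ exceeds any given absolute constant. Suppose that the event of lemma 1 occurs. On each side of $\lambda^\star$, suppose also that the event of lemma 2 occurs with $r=1$ and $x_0=\log\rho$, and that

$$w_1\ge\frac4{c_0\rho},\qquad w_1+w_2\ge\rho^{-1/2}. \tag{12}$$

By (5), all of this has probability at least $1-C\rho^{-1/2}$.

Let $\psi'(\lambda)=0$, and suppose that $\|S_\lambda-I\|\ge\delta/4$. Then $\lambda\neq\lambda^\star$, and $q\ge c_0\rho$ by lemma 1(ii). From $w_1e_1^2\le q$ and (12) we get $e_1\le q/2$. If $e_2>0$, then $(w_1+w_2)e_2^2\le q$, so in all cases $b\le Cq^{3/4}$.

The second inequality of lemma 2 now gives $D\le Cq\sqrt x$. Inserting this in the definition of $x$ yields $x\le C\log q$. By (11) and the first inequality of lemma 2,

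$$q\le q/2+Cq^{3/4}\log q.$$

This is impossible when $\rho$ is large, because $q\ge c_0\rho$.

Hence every zero of $\psi'$ satisfies $\|S_\lambda-I\|<\delta/4$. The minimizer of $f$ on the corresponding ray is $(z^TS_\lambda^{-1}z/n)S_\lambda$, and it is a stationary point of $f$. By lemma 1(i), its eigenvalues lie between

$$\frac{(1-\delta/4)^2}{1+\delta/4}\quad\text{and}\quad\frac{(1+\delta/4)^2}{1-\delta/4},$$

so it belongs to $\mathcal U$. Lemma 1(iii) shows that there is at most one such $\lambda$, and that it is a strict local minimizer of $\psi$. It follows that $\psi$ is either strictly monotone, or strictly decreasing and then strictly increasing. □

### 4.3 Several smoothing parameters

For $k\ge3$, the eigenvectors of $S$ may move with the parameters. We first confine the stationary points to a region of polynomial size.

For each set $J\subseteq\{1,\dots,k\}$, possibly empty, for which $\sum_{j\in J}A_j$ is singular, fix a unit vector $v_J$ in the nullspace of this sum. Let $\eta=\min_J|v_J^Tz|$. Then $\eta>0$ almost surely, and $\Pr(\eta<1/n)\le2^k/n$.

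**Lemma 3.** *If $\eta>0$, then the sublevel sets of $f$ in $\mathcal C$ are compact. If $\eta\ge1/n$ and $\|z\|^2\le2n$, then the coefficient vector $t$ of every stationary point lies in*

$$\mathcal T=\{t\in[0,\Gamma]^k:S(t)\succeq\Gamma^{-1}I\},\qquad\Gamma=(Cn\kappa)^{k+3}.$$

*Proof.* Let $S=S(t)\in\mathcal C$. Renumber so that $t_1\ge\dots\ge t_k$, and put $t_{k+1}=0$. Let $l$ be the smallest index with $A_1+\dots+A_l\succ0$. Then $S\succeq(t_l/\kappa)I$, and $v=v_{\{1,\dots,l-1\}}$ satisfies $v^TSv\le kt_l$. Therefore

$$z^TGz\ge\frac{(v^Tz)^2}{v^TSv}\ge\frac{\eta^2}{k\kappa\,\lambda_{\min}(S)}. \tag{13}$$

Since $\log\det S\ge(n-1)\log\lambda_{\min}(S)+\log\lambda_{\max}(S)$, the eigenvalues of $S$ stay in a compact subset of $(0,\infty)$ on each sublevel set. This proves the first claim.

Now let $S$ be stationary, and put $\alpha=Gz$. For any $l$ with $t_l>0$, let $S_l=\sum_{j\le l}t_jA_j$. The conditions $t_j\,\partial f/\partial t_j=0$ give

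$$z^TGz=\alpha^TS\alpha=n,\qquad\alpha^TS_l\alpha=\mathbf{tr}(GS_l).$$

The first equation and (13) yield $\lambda_{\min}(S)\ge1/(k\kappa n^3)$.

Since $S\preceq kt_1I$ and $\mathbf{tr}\,A_1\ge1$, we have $\mathbf{tr}(GS_l)\ge1/k$. The positive eigenvalues of $S_l$ are at least $t_l/\kappa$. Also, $S_l\alpha=z-(S-S_l)\alpha$ and $\|(S-S_l)\alpha\|^2\le kt_{l+1}\,\alpha^TS\alpha$. Consequently,

$$\frac1k\le\alpha^TS_l\alpha\le\frac\kappa{t_l}\|S_l\alpha\|^2\le\frac{2\kappa}{t_l}(2n+knt_{l+1}).$$

Thus $t_l\le Cn\kappa\max(1,t_{l+1})$, and induction gives $t_1\le(Cn\kappa)^k$. □

*Proof of theorem 2.* We may assume that $\rho/L^4$ exceeds any given constant. By lemma 3, a global minimizer exists almost surely. By lemma 1, it suffices to bound the probability of a stationary point outside $\mathcal U$. We work on the event of lemma 1, intersected with $\{\eta\ge1/n\}$.

The proof uses two discretizations of $\mathcal T$. A coarse one serves for the small-ball estimate, and a fine one for the concentration estimates.

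*Coarse cells.* Divide $[0,\Gamma]$ into $[0,\Gamma^{-1}]$ and at most $CL$ intervals whose endpoints have ratio at most 2. This divides $\mathcal T$ into at most $CL^k$ cells. If $t$ and $t'$ lie in the same cell, then

$$S(t)\preceq2S(t')+k\Gamma^{-1}I\preceq(k+2)S(t').$$

In each nonempty cell, fix a point $t^\circ$ and a unit eigenvector $v$ for the smallest eigenvalue of $S(t^\circ)$. Applying the last inequality twice shows that, throughout the cell,

$$v^TSv\le(k+2)^2/\|G\|. \tag{14}$$

*Fine net.* On $\mathcal T$, we have $\|G(t)-G(t')\|\le k\Gamma^2\|t-t'\|_\infty$. Since $\|z\|^2\le2n$, formula (9) gives

$$|R(S(t))-R(S(t'))|\le7kn\Gamma^3\|t-t'\|_\infty.$$

Let $\mathcal F$ be a subset of $\{t\in\mathcal T:\|S(t)-I\|\ge\delta\}$ that is $\Gamma^{-5}$-dense in it and has at most $(\Gamma^6+1)^k$ points. If there is a stationary point outside $\mathcal U$, then $R\le1$ at some point of $\mathcal F$.

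*Concentration on the net.* Take $x=CL\geq1$ such that $|\mathcal F|e^{-x}\le1/n$. For $t\in\mathcal F$, let $v$ be the vector of its cell, and put $\tau=2+\sqrt D$. Let $P$ be the spectral projector of $G$ for the eigenvalues greater than $\tau$. All of these objects are deterministic, and $I-P\preceq\tau S$.

Apply (4) to $E$ and $E^2$, and apply the Gaussian tail bound to $v^T(I-P)z$. With probability at least $1-6/n$, every $t\in\mathcal F$ satisfies

$$|z^TEz-\mathbf{tr}\,E|\le4xD, \tag{15}$$

$$q\ge D^2/2-4x\|E\|^2, \tag{16}$$

$$(v^T(I-P)z)^2\le2x\tau\,v^TSv. \tag{17}$$

*The small-ball estimate.* Suppose that $R\le1$ at some $t\in\mathcal F$. By lemma 1(ii), (9), and (15),

$$c_0\rho\le q\le5xD.$$

Hence $D\ge c\rho/x\ge20x$, and so $q\le D^2/4$. Now (16) gives $\|E\|\ge D/(4\sqrt x)>1$. Since $E\succ-I$, we conclude that

$$\|G\|\ge D/(4\sqrt x). \tag{18}$$

Every eigenvalue $g>\tau$ of $G$ satisfies $g\le4(g-1)^2/\tau$. By the Cauchy–Schwarz inequality,

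$$(v^TPz)^2\le(v^TSv)(z^TPGPz)\le(4q/\tau)\,v^TSv.$$

Combining this with (17), (14), and (18), we obtain

$$(v^Tz)^2\le\frac C{\|G\|}\Big(\frac q\tau+x\tau\Big)\le\frac{Cx^{3/2}}{\sqrt D}\le\frac{Cx^2}{\sqrt\rho}.$$

Thus $|v^Tz|\le CL\rho^{-1/4}$ for one of at most $CL^k$ fixed unit vectors $v$. By (5), this has probability at most $CL^{k+1}\rho^{-1/4}$. All the other exceptional events have total probability at most $C/\rho$, because $n\ge\rho$. □

## 5 Applications

### 5.1 Smoothing spline regression

Let $H$ be the influence matrix of a smoothing spline at the true parameter $\lambda^\star\in(0,\infty)$. It has $p$ eigenvalues equal to 1, and its other eigenvalues are the numbers $a_i$ in (7). For any set of distinct knots, theorem 1 therefore shows that under the model (3) the GML criterion is strictly quasiconvex with probability at least $1-CV^{-1/2}$, where

$$V=\mathbf{tr}(H^2)-p-\frac{(\mathbf{tr}\,H-p)^2}{n}.$$

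On this event, golden section search on any compact interval converges linearly to the global minimizer over that interval. With the algorithms in [1], each step costs $O(p^2n)$ flops.

The example behind theorem 3(a) has an isolated extreme eigenvalue. For quasi-uniform knots in a fixed interval, the spectrum is regular and satisfies

$$c_1ni^{-2p}\le s_i\le c_2ni^{-2p},\qquad i=1,\dots,n; \tag{19}$$

see [20]. In this case the probability of failure is much smaller.

**Corollary 1.** *Suppose that (19) holds, and that $y$ satisfies (3) with $K_1=K$, $K_2=I$, and a fixed $\lambda^\star\in(0,\infty)$. Then $\psi$ is strictly quasiconvex on $(0,\infty)$ with probability at least $1-C\exp(-cn^{1/(4p)})$. Here $c$ and $C$ depend only on $p$, $c_1$, $c_2$, and $\lambda^\star$.*

*Proof.* Let $n$ be large. We have $a_i\ge c$ for $i\le n^{1/(2p)}$, and $\bar a\le Cn^{1/(2p)-1}$. Hence (7) gives $\rho\ge cn^{1/(2p)}$.

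Let $r=\lfloor\epsilon n^{1/(4p)}\rfloor$, where $\epsilon\in(0,1)$ is chosen below. We claim that on both sides of $\lambda^\star$,

$$h_1\le Ch_{r+1}+C\epsilon^{4p}h_{r+1}^2, \tag{20}$$

with $C$ independent of $\epsilon$. For $\lambda<\lambda^\star$, the ratio $h_1/h_{r+1}$ is at most the ratio of the $(r+1)$th smallest eigenvalue of $K$ to the smallest. This is bounded by (19).

For $\lambda>\lambda^\star$, the vector $h$ is proportional to the vector with entries $(1+s_i/\lambda^\star)/(1+s_i/\lambda)$. The mean of this vector lies between 1 and $1+\bar s/\lambda^\star\le C$. Therefore $h_i$ is within constant factors of $1+\min(s_i,\lambda)/\lambda^\star$. If $\lambda\le s_{r+1}$, then $h_1\le Ch_{r+1}$. Otherwise $h_1\le Cn$ and $h_{r+1}\ge c\epsilon^{-2p}\sqrt n$. This proves (20).

Now apply lemma 1, and on each side apply lemma 2 with $x_0=r$ and require that $w_1+\dots+w_{r+1}\ge r/2$. The total probability of failure is at most $Ce^{-cr}$.

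Suppose that $\psi'(\lambda)=0$ and $\|S_\lambda-I\|\ge\delta/4$. Then $q\ge c_0\rho\ge r$, and hence $b^2\le2q/r$. Since $D\le n$, we also have $x\le2r$. Using $h_{r+1}\le2b$, we deduce from (11), (20), and lemma 2 that

$$q\le C\sqrt{rq}+C\epsilon^{4p}q.$$

For small $\epsilon$ this gives $q\le Cr$, which contradicts $q\ge cn^{1/(2p)}$. The last paragraph of the proof of theorem 1 completes the argument. □

### 5.2 Gaussian process regression

Theorem 1 makes no use of the structure of $K$. It applies to indirect observations $y=Ax+\varepsilon$ with a Gaussian prior $x\sim\mathcal N(0,\nu^2\Sigma)$ and independent Gaussian white noise, for which $K=A\Sigma A^T$. This is the setting in which the question was raised in [1].

With several kernels, (2) is usually solved by a local descent method; see, e.g., [2]. Theorem 2 turns a guarantee of stationarity for such a method into a guarantee of global optimality, for every starting point.

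**Corollary 2.** *Let $y$ satisfy (3), and let $x>0$. With probability at least $1-CL^{k+1}\rho^{-1/4}-Cx^{-2}$, the following hold.*

*(i) Every sequence in $\Theta$ along which $\ell$ is nonincreasing, and whose accumulation points in $\Theta$ are stationary, converges to the unique global minimizer $\hat\theta$.*

*(ii) $\|M_\star^{-1/2}M(\hat\theta)M_\star^{-1/2}-I\|_F\le x$.*

*Proof.* By lemma 3, the sequence stays in a compact subset of $\Theta$. By theorem 2, its only possible accumulation point is $\hat\theta$. Part (ii) follows from lemma 1(iii) and Markov's inequality, since $\mathrm E\,X^2=2k$. □

## 6 Numerical example

The following example, which can be checked by hand, shows that quasiconvexity does not hold for all data. Let

$$K=\mathbf{diag}(1,10^4,10^8),\qquad y=(1,10,100).$$

Table 1 lists three values of $e^{\psi}$. The middle value is the largest, so $\psi$ is not quasiconvex. The ratio of geometric to harmonic means considered in [1, §5.2] is an increasing function of $\psi$, so it is not quasiconvex either.

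| $\lambda$ | $y^T(K+\lambda I)^{-1}y$ | $\det(K+\lambda I)$ | $e^{\psi(\lambda)}$ |
|---|---|---|---|
| $10^2$ | $1.990\cdot10^{-2}$ | $1.020\cdot10^{14}$ | $8.04\cdot10^8$ |
| $10^4$ | $5.200\cdot10^{-3}$ | $2.000\cdot10^{16}$ | $2.81\cdot10^9$ |
| $10^6$ | $1.990\cdot10^{-4}$ | $1.020\cdot10^{20}$ | $8.04\cdot10^8$ |

Table 1: A marginal likelihood criterion that is not quasiconvex.

## 7 Conclusions

For a correctly specified Gaussian model with one smoothing parameter, the worst-case probability of a multimodal marginal likelihood is of order $\rho^{-1/2}$, uniformly over kernels, designs, and sample sizes. With a fixed number $k\ge4$ of components, and with $n$ and $\kappa$ polynomial in $\rho$, it is of order $\rho^{-1/4}$ up to logarithmic factors. Under these conditions, local search finds the global optimum with high probability when $\rho$ is large.

We have not computed the constants, and we do not know the best power of $L$ in theorem 2 or the optimal exponent for $k=3$. The results do not cover misspecified models or parameters that enter the kernel nonlinearly, such as length scales. In both cases, the derivative in the direction away from the truth no longer has the form (9) with a centered second term.

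## A Proof of Lemma 2

Let $\Delta\ge1$, and let $\Lambda_\Delta$ be the set of $\lambda$ on the given side for which $D\le\Delta$. We first show that the curve $\{e(\lambda):\lambda\in\Lambda_\Delta\}$ has covering numbers that are polynomial in $\Delta$, whatever the spectrum.

Choose $j=1$ if $n\le8\Delta^2$, and $j=\lceil n/2\rceil$ otherwise. Put $\gamma=h/h_j$, so that $\gamma-\mathbf 1=(e-e_j\mathbf 1)/h_j$. In the first case, $h_j\ge1$ and $|e_j|\le\Delta$. In the second case, at least $n/2$ entries of $e$ have absolute value at least $|e_j|$, and hence $|e_j|\le\Delta\sqrt{2/n}\le1/2$. In both cases,

$$\|\gamma-\mathbf 1\|\le5\Delta^2,\qquad\bar\gamma=1/h_j\ge1/(2\Delta),\qquad\lambda\in\Lambda_\Delta.$$

Each $\gamma_i$ is a constant multiple of $(s_j+\lambda)/(s_i+\lambda)$. It is therefore monotone in $\lambda$, and it tends to 1 as $\lambda\to\lambda^\star$. So $\gamma_i-1$ has constant sign, and its absolute value does not decrease as $\lambda$ moves away from $\lambda^\star$. If primes refer to a second point of $\Lambda_\Delta$ that is farther from $\lambda^\star$, then

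$$\|\gamma'-\gamma\|^2\le\|\gamma'-\mathbf 1\|^2-\|\gamma-\mathbf 1\|^2. \tag{21}$$

With $\Pi=I-\mathbf 1\mathbf 1^T/n$, we have $e=\Pi\gamma/\bar\gamma$, and hence

$$\|e-e'\|=\frac{\|\Pi(\gamma-\gamma')+(\bar\gamma'-\bar\gamma)e'\|}{\bar\gamma}\le4\Delta^2\|\gamma-\gamma'\|. \tag{22}$$

Define $d\in\mathbf R^n$ by $d_i=\min(e_i,0)$ for $i\le r$ and $d_i=e_i$ for $i>r$. Let $T$ be the set of all vectors $d$ and $d^2$ (the entrywise square) with $\lambda\in\Lambda_\Delta$. Both vectors are $2\Delta$-Lipschitz functions of $e$.

Given $\epsilon\in(0,1]$, divide the range $[0,25\Delta^4]$ of $\|\gamma-\mathbf 1\|^2$ into intervals of length at most $(\epsilon/(8\Delta^3))^2$. By (21) and (22), $T$ has an $\epsilon$-dense subset with at most $C\Delta^{10}\epsilon^{-2}$ points. Let $T_l$ be such a subset for $\epsilon=2^{-l}$, where $l\ge0$.

Put $x_\Delta=x_0+21\log\Delta$. Apply (4) at level $x_\Delta$ to $\mathbf{diag}(u)$ for each $u\in T_0$. Apply it at level $x_\Delta+4l$ to $\mathbf{diag}(u-u')$ for each $u\in T_l$ and $u'\in T_{l-1}$, where $l\ge1$. Since $16e^{-4}<1$, the total probability of failure is at most

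$$C\Delta^{20}e^{-x_\Delta}=Ce^{-x_0}/\Delta.$$

Every $u\in T$ is a point of $T_0$ within distance 1, plus a series of such differences in which the $l$th term has norm at most $3\cdot2^{-l}$. Summing the bounds gives

$$|(w-\mathbf 1)^Tu|\le C\big(\sqrt{x_\Delta}\,\|u\|+x_\Delta(1+\|u\|_\infty)\big),\qquad u\in T. \tag{23}$$

With probability at least $1-Ce^{-x_0}$, this holds simultaneously for $\Delta=1,2,4,\dots$. For a given $\lambda$, we use the smallest such $\Delta$ with $\Delta\ge D$. Then $x_\Delta\le Cx$.

We have $\|d\|_\infty\le b$ and $w^Td^2\le q$. Taking $u=d^2$ in (23) gives

$$\|d\|^2\le q+C(\sqrt x\,b\|d\|+xb^2),$$

so $\|d\|\le C(\sqrt q+\sqrt x\,b)$. Taking $u=d$ then gives $(\mathbf 1-w)^Td\le C(\sqrt{xq}+xb)$.

Finally, $e-d$ is nonnegative, and its entries sum to at most $re_1$. Hence both $(\mathbf 1-w)^T(e-d)$ and $\|e-d\|$ are at most $re_1$. The two inequalities of the lemma follow. □

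## B Proof of Theorem 3

In each example $\theta^\star=\mathbf 1$. We exhibit an event of the required probability on which there is a local minimizer outside $\mathcal U$. Lemma 1 supplies another one inside $\mathcal U$, except with probability $Ce^{-c\rho}$.

It suffices to treat the smallest $k$ in each case. A further component can be added by appending $m$ independent coordinates whose variance is a new parameter.

**(a)** Let $n=2m+1$, and let $K$ be diagonal with one entry equal to 0, $m$ entries equal to 1, and $m$ entries equal to 2. Then $\rho\ge cm$ by (7).

Let $w$ be the square of the entry of $y$ that belongs to the zero eigenvalue, and let $\phi=y^T(K+\lambda I)^{-1}y$. Differentiation gives

$$\lambda\psi'(\lambda)\ge1-\frac{nw}{\lambda\phi}-n\lambda.$$

Consider the event that $0<w\le1/(24n)$ and that the squares of the other $2m$ entries of $z$ sum to at least $m$. It has probability at least $cm^{-1/2}$.

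On this event, at $\lambda=1/(4n)$ we have $\phi\ge m$, and hence $\lambda\psi'(\lambda)\ge1/4$. Since $\psi(\lambda)\to\infty$ as $\lambda\to0$, there is a local minimizer in $(0,1/(4n))$. The local minimizer in $\mathcal U$ has $\lambda$ close to 1. Both are strict because $\psi$ is analytic and nonconstant, so $\psi$ is not quasiconvex.

**(b)** Take four groups of $m$ independent coordinates, with variances

$$\frac{\theta_1+\theta_3}2,\qquad\frac{\theta_2+\theta_3}2,\qquad\theta_3,\qquad\frac{\theta_3+10\theta_4}{11}.$$

Append an independent pair $(y_a,y_b)$ with covariance matrix

$$M_0=\theta_1u_1u_1^T+\theta_2u_2u_2^T+\theta_4\,\mathbf{diag}(1/2,\,1-\epsilon^2/2),$$

where $u_1=(1,\epsilon)/2$, $u_2=(1,-\epsilon)/2$, and $\epsilon=\beta m^{-1/4}$ for a small constant $\beta$. Then $M_\star=I$ and $\kappa\le C\epsilon^{-2}$. The four variances are linearly independent functions of $\theta$, so $\rho\ge cm$ by (6).

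Consider the event that $y_a\in[2,3]$, that $|y_b|\le\epsilon$, and that the mean square in each group is within $m^{-1/3}$ of 1. Its probability is at least $c\epsilon$. On this event, $(y_a,y_b)=\zeta_1u_1+\zeta_2u_2$ with $\zeta_{1,2}=y_a\pm y_b/\epsilon\in[1,4]$. When $\theta_4=0$, the pair contributes $\sum_{j=1}^2(\log\theta_j+\zeta_j^2/\theta_j)$ plus a constant to $\ell$.

Minimize $\ell$ over the box

$$\theta_1,\theta_2\in[m^{-1/2},20m^{-1/2}],\qquad\theta_3\in[3,5],\qquad\theta_4=0.$$

On this box,

$$\frac{\partial\ell}{\partial\theta_3}=m\Big(\frac4{\theta_3}-\frac{16}{\theta_3^2}+O(m^{-1/3})\Big),$$

so a minimizer has $\theta_3=4+O(m^{-1/3})$. At this minimizer,

$$\frac{\partial\ell}{\partial\theta_j}=m\Big(\frac18+O(m^{-1/3})\Big)-\frac{\zeta_j^2}{\theta_j^2},\qquad j=1,2.$$

This expression would be negative at the left endpoint of the range of $\theta_j$ and positive at the right endpoint. The minimizer is therefore interior in its first three coordinates, and $\zeta_j/\theta_j=\sqrt{m/8}+O(m^{1/6})$.

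The vector $\alpha=M_0^{-1}(y_a,y_b)$ satisfies $u_j^T\alpha=\zeta_j/\theta_j$. Hence

$$\alpha=\Big(\frac{\zeta_1}{\theta_1}+\frac{\zeta_2}{\theta_2},\ \frac1\epsilon\Big(\frac{\zeta_1}{\theta_1}-\frac{\zeta_2}{\theta_2}\Big)\Big),$$

and $\|\alpha\|^2\le m$ for large $m$. On the other hand,

$$\mathbf{tr}\,M_0^{-1}\ge\frac1{(M_0)_{22}}=\frac4{\epsilon^2(\theta_1+\theta_2)}\ge\frac m{10\beta^2}.$$

The fourth group contributes at least $-Cm$ to $\partial\ell/\partial\theta_4$, with $C$ independent of $\beta$. Therefore

$$\frac{\partial\ell}{\partial\theta_4}\ge\frac12\mathbf{tr}\,M_0^{-1}-\|\alpha\|^2-Cm>0$$

if $\beta$ is small. The point is thus a local minimizer on $\Theta$, and it lies outside $\mathcal U$ because $\theta_3\ge3$.

**(c)** Let $\epsilon=1/(400m)$, and let $\omega$ be large. Take $m$ coordinates with variance $\theta_1$ and $m$ coordinates with variance $\theta_2$. For each $l=1,\dots,m$, take three more coordinates with variances

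$$\theta_3+a\,\omega^{-2l}(\theta_1-\theta_3)+b\,\omega^{-2(m+1-l)}(\theta_2-\theta_3),$$

where $(a,b)$ is $(1,\omega^{-1})$, $(\omega^{-1},1)$, and $(\epsilon,\omega^{-1})$, respectively. All coordinates are independent. Then $M_\star=I$ for every $\omega$, and $2\mathcal I\to\mathbf{diag}(m,m,3m)$ as $\omega\to\infty$. Hence $\rho\ge m/2$ for large $\omega$.

Fix $l$, and let $w_1,w_2,w_3$ be the squares of the observations in the $l$th triple. Substitute $\theta_1=\omega^{2l}\tau_1$ and $\theta_2=\omega^{2(m+1-l)}\tau_2$. As $\omega\to\infty$, the variance of every other coordinate tends to infinity and is asymptotically proportional to $\tau_1$ or to $\tau_2$. After subtraction of a constant, $\ell$ therefore converges, locally uniformly for $\tau_1,\tau_2>0$ and $\theta_3\ge0$, to

$$F=n_1\log\tau_1+n_2\log\tau_2+\sum_{i=1}^3\Big(\log\sigma_i+\frac{w_i}{\sigma_i}\Big).$$

Here $n_1=m+3(l-1)$, $n_2=m+3(m-l)$, and

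$$\sigma=(\tau_1+\theta_3,\ \tau_2+\theta_3,\ \epsilon\tau_1+\theta_3).$$

On the face $\theta_3=0$, the unique minimizer of $F$ is

$$\tau_1=\frac{w_1+w_3/\epsilon}{n_1+2},\qquad\tau_2=\frac{w_2}{n_2+1}.$$

Let $\mathcal E_l$ be the event that $w_1,w_2\in[1,2]$ and $w_3\le\epsilon/(8m)$. On this event, $\tau_1,\tau_2\in[1/(4m),3/m]$ and $w_3/(\epsilon\tau_1)\le1/2$. At the minimizer we then have

$$\frac{\partial F}{\partial\theta_3}\ge\frac1{2\epsilon\tau_1}-\frac{w_1}{\tau_1^2}-\frac{w_2}{\tau_2^2}\ge\frac m{6\epsilon}-64m^2>0.$$

So $F$ has a strict local minimizer. By locally uniform convergence, $\ell$ has a local minimizer outside $\mathcal U$ for all sufficiently large $\omega$.

The events $\mathcal E_1,\dots,\mathcal E_m$ are independent, and each has probability at least $c/m$. Their union has probability at least $1-e^{-c}$. By Fatou's lemma, there is a deterministic $\omega$ for which a local minimizer outside $\mathcal U$ exists with probability at least $(1-e^{-c})/2$. □
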